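# Limits of Graphical Criteria for Value of Information in Soluble Gaussian Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

For soluble influence diagrams with finite domains, a graphical criterion decides whether a chance observation can have positive value of information (VoI). We ask how far this result extends to Gaussian influence diagrams, which have linear mechanisms, nondegenerate Gaussian noise, concave quadratic utilities and unbounded actions. The criterion is incomplete for these models, already with two decisions. For soluble graphs with scalar nodes, we replace it with two complete polynomial-time criteria: one for positive VoI at some parameter value, and one for positive VoI at almost every value. We then prove that an intermediate question is much harder. If edge coefficients must be nonzero and utilities strictly concave, deciding whether positive VoI is possible in a soluble graph is $\exists\mathbb R$-complete. With vector nodes of a common unspecified dimension and invertible edge matrices, it is undecidable.

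## 1 Introduction

Graphical criteria let us reason about an agent's incentives without knowing the parameters of its environment. Van Merwijk, Carey and Everitt (2022) proved the first complete criterion for VoI with several decisions. In a soluble influence diagram (ID) graph, a chance observation can have positive VoI exactly when its link survives the repeated deletion of nonrequisite links. Their proof builds a *witness*, an ID with positive VoI, from bitstrings and indexing operations.

The standard continuous model is instead the Gaussian ID (Shachter and Kenley 1989). Since d-separation stays complete for Gaussian networks, one might expect the VoI criterion to do the same. Consider, however, the graph

$$X\to D\to O\to D'\to U,\qquad O\leftarrow R\to U,\qquad X\to U,$$

where $D'$ also observes $X$ and $D$. This is their Figure 1 with one node contracted. In their witness, $D$ uses $X$ to choose which part of $R$ is revealed by $O$. If $O$ is linear, then $D'$ can subtract the contribution of $D$, and $X$ is worthless to $D$.

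This paper determines what should replace the criterion, and identifies a setting where nothing can. Our contributions all concern chance observations in soluble graphs:

- **A lower bound on nonlinearity.** There are graphs with $m+1$ decisions on which every finite witness needs $m$ nonadditive mechanisms (Proposition 1).
- **Two complete criteria.** For scalar Gaussian IDs, a path condition decides whether VoI is positive for some parameters. A flow condition decides whether it is positive for almost all parameters (Theorems 2 and 3). Both allow arbitrary measurable policies.
- **Hardness and undecidability.** If the witness must have nonsingular edge coefficients and strictly concave utilities, its existence is $\exists\mathbb R$-complete for scalar nodes. It is undecidable for vector nodes of a common unspecified dimension (Theorem 4). Solubility alone therefore does not guarantee that a complete criterion exists.

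## 2 Setup

An *ID graph* $\mathcal G$ is a directed acyclic graph of chance, decision and utility nodes, where utility nodes have no children. Edges into decisions are *information links*. We write $\mathrm{Pa}(V)$ for the parents of $V$, and $\mathrm{Fa}(V)=\mathrm{Pa}(V)\cup\{V\}$. For a decision $E$, let $\mathbf U(E)$ be its utility descendants. Let $A(E)$ and $L(E)$ be the decisions that are its proper ancestors and its proper descendants, respectively.

**Definition (Solubility; Nilsson and Lauritzen 2000).** Give each decision $E$ a new parent $\Pi^E$. The graph is *soluble* if the decisions can be ordered so that $\mathrm{Fa}(E)$ d-separates $\Pi^F$ from $\mathbf U(E)$ whenever $F$ precedes $E$.

Throughout, $\mathcal G$ is soluble and $X\to D$ is a link from a chance node to a decision. We assume that every non-utility node has a utility descendant. Other nodes can be deleted without affecting solubility or attainable utility.

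**Definition (Gaussian ID).** A *Gaussian ID* gives each non-utility node $V$ a real value $v_V$. Chance nodes $V$ and utility nodes $U$ satisfy

$$v_V=\sum_{P\in \mathrm{Pa}(V)}a_{PV}v_P+\varepsilon_V,\qquad U=-v_{\mathrm{Pa}(U)}^{\top}Q_U\,v_{\mathrm{Pa}(U)}.$$

The noises $\varepsilon_V\sim\mathcal N(0,\sigma_V^2)$ are independent, with $\sigma_V>0$. Each $Q_U$ is symmetric positive semidefinite.

In a *$d$-dimensional* Gaussian ID, all values lie in $\mathbb R^d$, the $a_{PV}$ are $d\times d$ matrices, and the noise covariances are positive definite. An ID is *nonsingular* if every $a_{PV}$ is invertible and every $Q_U$ is positive definite.

We take $d=1$ unless stated otherwise. "Almost all" refers to Lebesgue measure on the parameters.

A *policy* $\pi$ makes each decision a Borel function of its parents. Its *cost* $J(\pi)\in[0,\infty]$ is minus the expected total utility. Randomisation cannot lower the infimum of the cost, because the random seeds can be fixed.

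## 3 Value of Information

**Definition (VoI).** The *value of information* of $X$ for $D$ is the increase in $\inf_\pi J(\pi)$ caused by deleting the link $X\to D$.

### 3.1 Witnesses need interactions

The example from the introduction is the case $m=1$ of the following graph $\mathcal G_m$. It has chance roots $X,R_1,\dots,R_m$ and a decision $D_0$ observing $X$. For $1\le i\le m$, it has a chance node, a decision and a utility node with

$$\mathrm{Pa}(O_i)=\{D_{i-1},R_i\},\quad \mathrm{Pa}(D_i)=\mathrm{Fa}(D_{i-1})\cup\{O_i\},\quad \mathrm{Pa}(U_i)=\{D_i,R_i\}.$$

Finally, we add $X\to U_m$. Nothing is forgotten, so $\mathcal G_m$ is soluble. Call $O_i$ *additive* if its domain is an abelian group and $O_i=f(D_{i-1})+h(R_i,\varepsilon_i)$, with independent noise $\varepsilon_i$.

**Proposition 1 (Interactions).** *Some finite-domain ID on $\mathcal G_m$ gives $X$ positive VoI for $D_0$. In every such ID, none of $O_1,\dots,O_m$ is additive.*

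The proof is in Appendix A.

### 3.2 Positive VoI for some parameters

Let the *open graph* $\mathcal G^\circ$ be $\mathcal G$ without its information links. Let $\mathbf S$ consist of $X$ and the non-utility nodes outside $\mathrm{Pa}(D)$ that are d-connected to $X$ given $\mathrm{Pa}(D)\setminus\{X\}$ in $\mathcal G^\circ$.

**Definition (Chain and relay).** A *chain* is a sequence $E_0,U_1,E_1,\dots,E_{m-1},U_m$ of alternating decisions and utility nodes such that:

- $E_0=D$, and $E_i\in L(D)$ for $i\ge1$;
- each decision has directed paths in $\mathcal G^\circ$ to its neighbours in the sequence;
- $U_m$ has a parent in $\mathbf S$.

A *relay* is a directed path from $X$ to $D$ in $\mathcal G$ with at least one interior node, all of whose interior nodes are decisions.

**Theorem 2 (Gaussian VoI criterion).** *Some scalar Gaussian ID on the soluble graph $\mathcal G$ gives $X$ positive VoI for $D$ if and only if there is a chain and no relay.*

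### 3.3 Positive VoI for almost all parameters

A witness may be exceptional. Take $D\to W\leftarrow D'$ and $W\to U\leftarrow X$, where $D$ observes $X$, and $D'$ observes both $X$ and $D$. There is a chain and no relay. Yet $D'$ can undo any choice of $D$ unless $a_{D'W}=0$. To detect such bottlenecks, we count disjoint paths.

Let $\mathbf Y$ be the set of parents of utility nodes. Let $\rho(\mathbf A,\mathbf B)$ be the largest number of vertex-disjoint directed paths from $\mathbf A$ to $\mathbf B$ in $\mathcal G^\circ$, allowing paths of length zero.

**Definition (Generically informed).** Proceeding in topological order, call a decision $E$ *generically informed* if one of the following holds:

1. $E\ne D$ and $X\in\mathrm{Pa}(E)$;
2. $E$ has a generically informed parent;
3. $\rho(\mathbf D_E,\mathbf Y\cup\mathrm{Pa}(E))>\rho(\mathbf D_E,\mathbf Y)$, where $\mathbf D_E$ contains all decisions except the members of $A(E)$ that are not generically informed.

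**Definition (Mirror graph).** Let $\mathbf{An}$ consist of $\mathrm{Pa}(D)$ and its ancestors in $\mathcal G^\circ$. Obtain $\mathcal G^\dagger$ from $\mathcal G^\circ$ by deleting the utility nodes and all edges into $\mathbf{An}$, then adding a source $*$ with an edge to each node of $\mathbf S\cap\mathbf{An}$. The *mirror graph* consists of:

- $\mathcal G^\dagger$;
- a copy of $\mathcal G^\dagger$ with nodes $\bar V$ and reversed edges;
- an edge $V\to\bar W$ whenever $V$ and $W$, possibly equal, are parents of a common utility node.

**Theorem 3 (Generic VoI criterion).** *Let $\mathcal G$ be soluble and write $L=L(D)$. Suppose that*

*(a) the mirror graph has $\rho(L,\mathbf Y)+1$ vertex-disjoint directed paths from $L\cup\{D\}$ to $\bar L\cup\{\bar *\}$, and*

*(b) $D$ is not generically informed.*

*Then $X$ has positive VoI for $D$ in almost all scalar Gaussian IDs on $\mathcal G$. If (a) or (b) fails, it has zero VoI in almost all of them.*

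Both criteria can be checked in polynomial time, using reachability and maximum flow.

### 3.4 Positive VoI for some nonsingular parameters

A modeller who draws an edge often means that an effect is present. With finite domains, VoI is continuous in the probability tables, so a witness survives small perturbations. The preceding example shows that Gaussian witnesses need not survive. We should therefore ask whether a *nonsingular* witness exists.

Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the solvability of polynomial equations over the reals.

**Theorem 4 (Hardness).** *Given a soluble ID graph and a link $X\to D$ from a chance node:*

*(a) it is $\exists\mathbb R$-complete to decide whether $X$ has positive VoI for $D$ in some nonsingular scalar Gaussian ID;*

*(b) it is undecidable whether $X$ has positive VoI for $D$ in a nonsingular $d$-dimensional Gaussian ID for some $d\ge1$.*

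## 4 Deviations and Signals

Deleting $X\to D$ can destroy solubility, since earlier decisions may then signal $X$ to $D$. In this section we give an exact test for positive VoI in a fixed scalar ID, accounting for all such signals. Proofs are in Appendix B.

Solving the chance equations gives

$$v=T\varepsilon+\sum_E b_E\,v_E ,$$

where $v$ is indexed by the non-utility nodes. The entry $b_E(V)$ sums the products of coefficients over directed paths from $E$ to $V$ in $\mathcal G^\circ$. In particular, $b_E(E)=1$ and $b_E$ vanishes at other decisions. Let $\mathcal B$ be the span of the $b_E$.

Let $Q$ be the sum of the $Q_U$, padded with zeros, and put $\langle w,w'\rangle=w^\top Qw'$. The cost is then $\mathbb E\|v\|^2$. Call $w$ *null* if $\|w\|=0$, or equivalently if $Qw=0$.

For each decision $E$, choose

$$p_E\in b_E+\operatorname{span}\{b_F:F\in L(E)\}$$

orthogonal to every $b_F$ with $F\in L(E)$. It is unique up to a null vector, and represents the effect of $E$ that later decisions cannot cancel. Put $c_E=\|p_E\|^2$, and call $E$ *free* if $c_E=0$.

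Let $P^\circ$ be the Gaussian network on $\mathcal G^\circ$ in which the decisions are independent standard normal variables. Define the linear functions

$$\mu_E=\mathbb E^\circ[v\mid v_{\mathrm{Pa}(E)}],\qquad \kappa_E=-\langle p_E,\mu_E\rangle/c_E ,$$

with $\kappa_E=0$ for free $E$. The *deviation* of $E$ is $r_E=v_E-\kappa_E(v_{\mathrm{Pa}(E)})$.

**Lemma 5 (Cost of deviations).** *There is a finite constant $J^*$ such that every policy satisfies*

$$J(\pi)=J^*+\sum_{E:\,c_E>0}c_E\,\mathbb E[r_E^2].$$

So $\kappa$ is an optimal policy. Let $\delta$ be the vector of coefficients of $v_X$ in $\mu_D$, and put

$$\gamma=\langle p_D,\delta\rangle .$$

Then $\kappa_D$ depends on $X$ exactly when $\gamma\ne0$, in which case $c_D>0$.

A decision can transmit information cheaply in two ways. If it is observed directly, it can use the low-order digits of its value. If it is observed through noise, it can send a large signal whose effect on the utilities is cancelled.

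**Definition (Informed).** Proceeding in topological order, call a decision $E$ *informed* if one of the following holds:

- (I1) $E\neq D$ and $X\in\mathrm{Pa}(E)$;
- (I2) $E$ has an informed parent;
- (I3) some null $w\in\mathcal B$ vanishes at every uninformed member of $A(E)$ and is nonzero at some parent of $E$.

**Lemma 6 (Exact test).** *$X$ has positive VoI for $D$ if and only if $\gamma\ne0$ and $D$ is uninformed.*

## 5 Completeness of the Criteria

We use one standard fact about linear Gaussian networks. A partial covariance vanishes identically under the corresponding d-separation, and otherwise vanishes only on a null set of parameters (Spirtes, Glymour and Scheines 2000). Fixing the decision variances at one merely rescales those nodes.

The entry $\delta(V)$ is a positive multiple of the partial covariance of $V$ and $X$ given $\mathrm{Pa}(D)\setminus\{X\}$. So the support of $\delta$ is always contained in $\mathbf S$, and almost always equals $\mathbf S$.

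### 5.1 Parameterising a chain

*Proof of Theorem 2.* A relay makes $D$ informed, so it forces zero VoI.

Next, join two members of $L(D)\cup\{D\}$ if they share a utility descendant in $\mathcal G^\circ$. Vectors $b_E$ from different components are orthogonal, so $p_D$ can be chosen in the span for the component of $D$. If there is no chain, then $\langle b_E,\delta\rangle=0$ for every $E$ in that component. Hence $\gamma=0$, and the VoI is zero.

Conversely, suppose there is no relay, and take a shortest chain. Its nodes are distinct, and only $U_m$ has a parent in $\mathbf S$. Moreover, $E_j$ has a directed path to $U_i$ in $\mathcal G^\circ$ exactly when $j\in\{i-1,i\}$.

Set all coefficients leaving decisions outside the chain to zero. Choose the other coefficients and the variances generically. Let $V\in\mathbf S$ be a parent of $U_m$. If $V=X$, then $\delta(V)=1$. Otherwise, by Lemma 9(c) in Appendix B, an active path from $X$ to $V$ contains no decision. Neither do the directed paths in $\mathcal G^\circ$ that activate its colliders. So $V$ is a chance node, and still $\delta(V)\ne0$.

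Put $Q_{U_i}=\ell_i\ell_i^\top$, where $\ell_i$ vanishes at decisions outside the chain and is otherwise generic on $\mathrm{Pa}(U_i)$. Set all other utilities to zero. With $\Lambda w=(\ell_i^\top w)_{i\le m}$, we have $\langle w,w'\rangle=(\Lambda w)^\top\Lambda w'$. The supports are:

- $\{1\}$ for $\Lambda b_D$;
- $\{j,j+1\}$ for $\Lambda b_{E_j}$, when $1\le j<m$;
- $\{m\}$ for $\Lambda\delta$;
- empty for every other $\Lambda b_F$.

The orthogonal complement of $\Lambda b_{E_1},\dots,\Lambda b_{E_{m-1}}$ in $\mathbb R^m$ is therefore spanned by a vector $z$ with no zero entry. So $\Lambda p_D$ is a nonzero multiple of $z$, and $\gamma\neq0$.

Finally, for each $F\in A(D)$, the vector $b_F$ is the unit vector at $F$. So for $E\in A(D)\cup\{D\}$, condition (I3) implies (I2). As there is no relay, $D$ is uninformed, and Lemma 6 gives positive VoI. ∎

### 5.2 Generic parameters

We need two rank formulas, which are proved in Appendix C.

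**Lemma 7 (Generic ranks).** *For almost all parameters:*

*(a) for all sets $\mathbf A$ of decisions and $\mathbf B$ of non-utility nodes, the matrix $(b_E(V))_{V\in\mathbf B,E\in\mathbf A}$ has rank $\rho(\mathbf A,\mathbf B)$;*

*(b) with $b_*=\delta$, the rank of*

$$\Gamma=(\langle b_E,b_F\rangle)_{E\in L\cup\{D\},\;F\in L\cup\{*\}}$$

*is the largest number of vertex-disjoint directed paths from $L\cup\{D\}$ to $\bar L\cup\{\bar*\}$ in the mirror graph.*

*Proof of Theorem 3.* Almost always, all $Q_U$ are positive definite. A vector is then null exactly when it vanishes on $\mathbf Y$. So (I3) says that adding the rows $\mathrm{Pa}(E)$ to the rows $\mathbf Y$ raises the rank of the permitted columns $b_F$. By Lemma 7(a) and induction, the informed decisions are almost always the generically informed ones.

Let $\Gamma_{LL}$ be the block of $\Gamma$ indexed by $L$. It almost always has rank $\rho(L,\mathbf Y)$. Row operations replace $b_D$ by $p_D$, turning the row of $D$ into $(0,\dots,0,\gamma)$. The rest of the last column lies in the column space of $\Gamma_{LL}$, since $\delta$ can be projected onto $\operatorname{span}\{b_F:F\in L\}$. Hence

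$$\operatorname{rank}\Gamma=\operatorname{rank}\Gamma_{LL}+\mathbf 1[\gamma\ne0].$$

By Lemma 7(b), almost always $\gamma\neq0$ exactly when condition (a) holds. Lemma 6 completes the proof. ∎

## 6 Hardness for Nonsingular Diagrams

We now build graphs in which $X$ is valuable only if several decisions are all prevented from signalling it. This requirement will encode the representability of a matroid.

Let $M$ be a loopless matroid of rank $r$ on $\{1,\dots,n\}$. A *$d$-representation* is a family of subspaces $W_i$ of a real vector space such that

$$\dim\sum_{i\in I}W_i=d\cdot\operatorname{rk}_M(I)\quad\text{for every set } I.$$

We use two published results:

- Deciding whether a rank-three matroid, given by its independent sets, has a 1-representation is $\exists\mathbb R$-complete (Kim, de Mesmay and Miltzow 2024).
- It is undecidable whether a given matroid has a $d$-representation for some $d$ (Kühne and Yashfe 2022, Theorem 1.3).

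Free matroids are always representable, so assume $1\le r<n$. Let $H_1,\dots,H_m$ be the hyperplanes of $M$, that is, its maximal proper flats. A *pattern matrix* has $n\times m$ blocks of size $d\times d$, where block $(i,j)$ is zero if $i\in H_j$ and invertible otherwise.

**Lemma 8 (Patterns).** *$M$ has a $d$-representation if and only if some pattern matrix has rank at most $rd$.*

The proof is in Appendix C.

*Proof of Theorem 4.* Put $k=n-r$. The graph $\mathcal G_M$ contains:

- a chance root $X$;
- a sequence of decisions $E_1,\dots,E_k,C_1,\dots,C_m$, each observing $X$ and all its predecessors;
- chance nodes $Y_1,\dots,Y_n$, where the parents of $Y_i$ are all the $E_l$ and those $C_j$ with $i\notin H_j$;
- utility nodes $U_1,\dots,U_n$, where $Y_i$ is the only parent of $U_i$;
- chance nodes $O_1,\dots,O_k$, where $E_l$ is the only parent of $O_l$;
- a decision $D$ observing $X,O_1,\dots,O_k$, and a utility node $U_0$ with parents $X$ and $D$.

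Order the decisions as listed. Each decision before $D$ observes the families of all earlier ones. The only utility descendant of $D$ has all its parents in $\mathrm{Fa}(D)$. So $\mathcal G_M$ is soluble.

In a nonsingular $d$-dimensional ID, stack the values of the $E_l$, $C_j$ and $Y_i$ into vectors $e$, $c$ and $y$. Then

$$y=Be+Nc+\varepsilon_Y,$$

where $N$ is a pattern matrix and all blocks of $B$ are invertible. We show that a nonsingular $d$-dimensional witness exists exactly when $M$ has a $d$-representation.

*From a witness to a representation.* Suppose that $Be^0+Nc^0=0$ for some $e^0\neq0$. We claim that the VoI is zero.

The expected cost of $U_1,\dots,U_n$ is at least its value when $y=\varepsilon_Y$, because this noise is centred and independent of $(e,c)$. The cost of $U_0$ is minimised pointwise by a linear rule $v_D=Kv_X$. We approach both bounds without the link.

Choose a finitely valued integer function $s=s(v_X)$ and points $x_s$ such that $\mathbb E|v_X-x_s|^2$ is as small as desired. Play $(e,c)=\lambda s\,(e^0,c^0)$, so that $y=\varepsilon_Y$. Some $O_l$ then equals its noise plus $\lambda s$ times a fixed nonzero vector. As $\lambda\to\infty$, the decision $D$ can compute an estimate $\hat s$ that equals $s$ with probability tending to one. Playing $Kx_{\hat s}$ proves the claim.

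In a witness, the $kd$ columns of $B$ are therefore independent modulo the column space of $N$. So $\operatorname{rank}N\le nd-kd=rd$, and Lemma 8 gives a representation.

*From a representation to a witness.* Take a pattern matrix $N$ of rank at most $rd$. A generic $B$ has invertible blocks, and its columns are independent modulo those of $N$. So for some $\beta>0$,

$$|Be+Nc|^2\ge\beta|e|^2\quad\text{for all }e,c.$$

Use identity matrices for the remaining edges, the noise covariances and $Q_{U_1},\dots,Q_{U_n}$. Put $U_0=-|v_D-v_X|^2-|v_X|^2$. This ID is nonsingular. The excess cost of a policy over the optimum is

$$\Delta=\mathbb E|Be+Nc|^2+\mathbb E|v_D-v_X|^2 .$$

Without the link, $v_D=\psi(e+\varepsilon_O)$ for some function $\psi$, and $e$ is a function of $v_X$. The Kullback–Leibler divergence of the law of $(v_X,e+\varepsilon_O)$ from that of $(v_X,\varepsilon_O)$ is $\mathbb E|e|^2/2\le\Delta/(2\beta)$.

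Consider the event that the output of $\psi$ is within $1/2$ of $v_X$. Under the first law, it has probability at least $1-4\Delta$. Under the second, that output is independent of $v_X$, so the probability is at most $1/\sqrt{2\pi}<0.4$. Pinsker's inequality gives

$$1-4\Delta\le0.4+\sqrt{\Delta/(4\beta)} .$$

So $\Delta$ is bounded away from zero, and the VoI is positive.

*Complexity.* The graph $\mathcal G_M$ is computable from $M$, which proves (b). In rank three there are $O(n^2)$ hyperplanes, so the reduction takes polynomial time. This gives the hardness in (a).

For membership, take real scalar parameters as a certificate. Nonsingularity and the conditions of Lemma 6 can be checked by Gaussian elimination, with polynomially many arithmetic operations and comparisons. Every problem with such a real verification algorithm lies in $\exists\mathbb R$ (Erickson, van der Hoog and Miltzow 2020). ∎

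## 7 Applications

**Costly actions.** Many control models charge for every action. In that case the three scalar questions have the same answer.

**Corollary.** *Let $\mathcal G$ be soluble, with every decision a parent of a utility node. If there is a chain and no relay, then $X$ has positive VoI for $D$ in almost all scalar Gaussian IDs. Otherwise it has zero VoI in all of them.*

*Proof.* The second claim follows from Theorem 2. For the first, positive definite $Q_U$ leave no nonzero null vector in $\mathcal B$, so $D$ is uninformed.

Take the witness of Section 5.1, and add a cost $v_F^2$ for each decision $F$ outside the chain. This leaves $\gamma$ unchanged and makes $\Gamma_{LL}$ invertible. So the rational function $\det\Gamma=\gamma\det\Gamma_{LL}$ is not identically zero, and $\gamma\ne0$ almost always. ∎

**Supervision.** Van Merwijk et al. (2022) show that human advice $A^H_1$ can be valuable for the first action $A_1$ in their supervision POMDP. In their notation, the mirror graph contains the disjoint paths

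$$A_1\to S_2\to\bar\Theta^H\to\bar*\qquad\text{and}\qquad A_2\to S_3\to\bar S_3\to\bar A_2 .$$

Here $L=\{A_2\}$, and no decision precedes $A_1$. By Theorem 3, the advice is valuable in almost every scalar Gaussian ID on that graph. In contrast, their Figure 1 has no chain, so its incentive occurs in no scalar Gaussian ID. The finite-domain criterion does not distinguish these two cases.

## 8 Related Work

**Value of information.** Nilsson and Lauritzen (2000) proved the finite-domain criterion sound. Van Merwijk et al. (2022) proved it complete, and the witness in Proposition 1 uses their indexing device. Lee and Bareinboim (2020) and Carey, Lee and Evans (2024) obtained partial results for insoluble graphs. None of these works restricts witnesses to linear mechanisms.

**Linear-quadratic control.** It is classical that actions in a linear Gaussian system with full recall have no *dual effect*: they cannot improve later information (Bar-Shalom and Tse 1974). Lemma 5 is a completion of squares, related to the optimality of linear policies in partially nested teams (Ho and Chu 1972).

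Signalling through low-order digits is due to Bismut (1973) and Sandell and Athans (1974). Free decisions resemble the substitutable actions of Asghari and Nayyar (2017). Efroni et al. (2022) identify state variables that are irrelevant to a fully observed regulator. Our criteria also cover hidden variables and limited memory, including the insoluble problem that can arise when one link is deleted.

**Ranks and paths.** Lemma 7(a) is due to Lindström (1973). Lemma 7(b) adapts trek separation (Sullivant, Talaska and Draisma 2010) to the cost form; Draisma, Sullivant and Talaska (2013) study the underlying absence of cancellation. Lemma 8 is a block version of the known relation between representability and cocircuit patterns (see Develin, Santos and Sturmfels 2005). What we add is their connection to VoI, through Lemma 6 and the graphs $\mathcal G_M$.

## 9 Discussion and Conclusion

The completeness of the finite-domain VoI criterion depends on nonadditive mechanisms. For scalar Gaussian IDs on soluble graphs, we gave complete polynomial-time criteria for possible and for generic VoI. For nonsingular witnesses, no polynomial-time criterion exists unless $\mathrm P=\exists\mathbb R$. No computable criterion exists when the common dimension is unspecified.

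Our signalling arguments use unbounded, infinitely precise actions. Zero VoI then means that the loss from deleting the link can be made arbitrarily small, and the infimum need not be attained. Bounded actions and the value of remembering a decision remain to be analysed. The graphs $\mathcal G_M$ are soluble but forget some decisions, so we also leave open the nonsingular problem under no-forgetting.

## Appendix A: The lower bound on interactions

*Proof of Proposition 1.* Let $X$ be a uniform bit and each $R_i$ a uniform pair of bits. Each decision outputs two bits $(t_i,y_i)$, and $O_i=R_i[t_{i-1}]$. The utility $U_i$ pays 1 if $y_i=R_i[t_i]$, and $U_m$ pays a further 1 if $t_m=X$.

The unrevealed bit of $R_i$ is independent of everything $D_i$ observes. So receiving every payment almost surely requires $t_0=\dots=t_m=X$. This is achievable with the link $X\to D_0$ and impossible without it. There are finitely many deterministic policies, so the VoI is positive.

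Now take any finite ID in which some $O_j$ is additive, and any deterministic policy. We modify the policy in two parts.

Let $\omega$ collect the $R_i$ and the noises of the $O_i$ for $i<j$. The decisions $D_j,\dots,D_m$ can compute $\tilde O_j=O_j-f(D_{j-1})$, which no decision affects. Their choices are functions of $\omega$, $X$, $\tilde O_j$ and subsequent observations. Also, $\omega$ is independent of all other randomness. So for some fixed $\omega_0$, acting as though $\omega=\omega_0$ does not lower $\mathbb E\sum_{i\ge j}U_i$. After this change, that sum does not depend on the rules of $D_0,\dots,D_{j-1}$.

The sum $\sum_{i<j}U_i$ depends on $X$ only through those earlier rules. Replacing $X$ in them by a best constant does not lower its expectation. The resulting policy does not use $X\to D_0$, so the VoI is zero. ∎

## Appendix B: Deviations and signals

### B.1 Consequences of solubility

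For a decision $E$, define its history as $\mathbf H_E=\mathrm{Pa}(E)\cup\bigcup_{F\in A(E)}\mathrm{Fa}(F)$.

**Lemma 9 (Histories).**

*(a) If two distinct decisions share a utility descendant, one is an ancestor of the other.*

*(b) $\mathrm{Fa}(E)$ d-separates $\mathbf H_E\setminus\mathrm{Pa}(E)$ from $\mathbf U(E)$, both in $\mathcal G$ and in $\mathcal G^\circ$.*

*(c) Let $V\in\mathbf S\setminus\{X\}$ be a parent of $U\in\mathbf U(D)$. A path from $X$ to $V$ in $\mathcal G^\circ$ that is active given $\mathrm{Pa}(D)\setminus\{X\}$ contains no decision.*

*Proof.* (a) Let $F$ precede $E$ in the solubility order. A directed path from $\Pi^F$ to the shared utility must be blocked by $\mathrm{Fa}(E)$. It therefore meets $\mathrm{Fa}(E)$, so $F\in A(E)$.

(b) Any $F\in A(E)$ shares a utility descendant with $E$. By the preceding argument and acyclicity, $F$ precedes $E$. Suppose there were an active path from some $W\in\mathrm{Fa}(F)\setminus\mathrm{Pa}(E)$ to $\mathbf U(E)$. Prepend $\Pi^F\to F$ if $W=F$, and $\Pi^F\to F\leftarrow W$ otherwise. The resulting walk is active, because $E$ is a descendant of $F$. An active walk yields an active path, contradicting solubility. Deleting edges preserves d-separation, so the claim also holds in $\mathcal G^\circ$.

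(c) A decision $F$ on the path is a root of $\mathcal G^\circ$. It is thus a fork or the endpoint $V$, and in both cases $F\notin\mathrm{Pa}(D)$. Following the path from $F$ towards $X$, we reach either $X$ or a collider along directed edges. So $F\in A(D)$; in particular, $D$ is not on the path. The segment from $F$ to $V$, followed by $V\to U$, is then active given $\mathrm{Fa}(D)$. This contradicts (b). ∎

### B.2 The cost of deviations

*Proof of Lemma 5.* The vector $p_E$ is supported on $E$ and its descendants. So $\langle p_E,w\rangle$ depends only on the entries of $w$ at parents of $\mathbf U(E)$. By Lemma 9(a) and the definition of $p_E$,

$$\langle p_E,b_F\rangle=0\ \text{ for }F\notin A(E)\cup\{E\},\qquad\langle p_E,b_E\rangle=c_E. \tag{1}$$

It follows that the $p_E$ are pairwise orthogonal. They also span $\mathcal B$, so

$$\|v\|^2=\min_{w\in\mathcal B}\|T\varepsilon-w\|^2+\sum_{E:\,c_E>0}\langle p_E,v\rangle^2/c_E. \tag{2}$$

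Let $Z_E$ collect the entries of $T\varepsilon$ at the chance nodes of $\mathbf H_E$. Only decisions in $A(E)$ affect these nodes, so $v_{\mathbf H_E}$ and $(Z_E,v_{A(E)})$ determine each other linearly. Hence

$$\mathbb E^\circ[v\mid v_{\mathbf H_E}]=T\,\mathbb E[\varepsilon\mid Z_E]+\sum_{F\in A(E)}b_Fv_F. \tag{3}$$

We claim that (3) agrees with $\mu_E$ at every parent $V$ of a node in $\mathbf U(E)$. Under $P^\circ$, the value $v_E$ is centred and independent of $v_{\mathbf H_E}$, so the claim holds for $V\in\mathrm{Fa}(E)$. For other $V$, Lemma 9(b) shows that $V\notin\mathbf H_E$, and that $\mathrm{Fa}(E)$ d-separates $V$ from $\mathbf H_E\setminus\mathrm{Pa}(E)$. So the conditional mean of $v_V$ given $(v_{\mathbf H_E},v_E)$ depends only on $v_{\mathrm{Fa}(E)}$. Averaging over $v_E$ gives the claim.

Both sides of this equality are linear in the noises and decisions, and $P^\circ$ is nondegenerate. So it holds identically. Together with (1), it gives, for $c_E>0$,

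$$\langle p_E,v\rangle=\zeta_E+c_Er_E,\qquad\zeta_E=\langle p_E,T(\varepsilon-\mathbb E[\varepsilon\mid Z_E])\rangle. \tag{4}$$

Under any policy, $v_{\mathbf H_E}$ and $r_E$ are functions of $Z_E$, by induction over the decisions. The variable $\zeta_E$ is centred, independent of $Z_E$, and unaffected by the policy. Thus

$$\mathbb E\langle p_E,v\rangle^2=\mathbb E\zeta_E^2+c_E^2\,\mathbb Er_E^2$$

in $[0,\infty]$. Substituting into (2) proves the lemma. ∎

### B.3 Free signals

Substituting $v_E=\kappa_E+r_E$ for every decision gives

$$v=\hat T\varepsilon+\sum_Fg_Fr_F. \tag{5}$$

Here $g_F\in\mathcal B$ is supported on $F$ and its descendants in $\mathcal G$. Setting $\varepsilon=0$ in (2) and (4) gives $\|\sum_Fg_Fr_F\|^2=\sum_Fc_Fr_F^2$. So $g_F$ is null for free $F$. Since $r_F=v_F$ for free $F$, every null $w\in\mathcal B$ satisfies

$$w=\sum_{F\text{ free}}w(F)\,g_F. \tag{6}$$

**Lemma 10 (Free signals).** *Condition (I3) holds at $E$ if and only if, for some free informed $F$, the vector $g_F$ is nonzero at a parent of $E$.*

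*Proof.* We use induction in topological order. If $w$ satisfies (I3), some term of (6) is nonzero at a parent of $E$. Its index $F$ lies in $A(E)$ and has $w(F)\ne0$, so $F$ is informed.

Conversely, take $w=g_F$. Suppose $g_F(F')\ne0$ for some $F'\in A(E)\setminus\{F\}$. Since $g_F(F')$ is obtained by applying $\kappa_{F'}$ to $g_F$, the vector $g_F$ is nonzero at a parent of $F'$. By induction, $F'$ is informed. So $w$ satisfies (I3). ∎

### B.4 The exact test

*Proof of Lemma 6.* If $\gamma=0$, the optimal policy $\kappa$ does not use the link. So assume $\gamma\ne0$.

*Case 1: $D$ is informed.* By Lemma 10, there are decisions $F_0,\dots,F_t=D$, with $t\geq1$ and $X\in\mathrm{Pa}(F_0)$, such that each step is of one of two kinds:

- $F_{i-1}$ is a parent of $F_i$; or
- $F_{i-1}$ is free, and $g_{F_{i-1}}(W)\ne0$ for a parent $W$ of $F_i$.

In the second kind of step, $W\ne X$ by acyclicity.

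Choose $s=s(v_X)\in\{0,\dots,q-1\}$ and numbers $x_s$ such that $\mathbb E(v_X-x_s)^2$ is as small as desired. Decisions outside the sequence follow $\kappa$. Starting from $\hat s_0=s$, we give each $F_i$ an estimate $\hat s_i\in\{0,\dots,q-1\}$.

In a step of the first kind, fix $\theta>0$. Let $F_{i-1}$ choose the deviation in $[0,\theta)$ that makes its value congruent to $\theta\hat s_{i-1}/q$ modulo $\theta$. Then $F_i$ recovers $\hat s_{i-1}$ exactly. The excess cost is at most $c_{F_{i-1}}\theta^2$.

In a step of the second kind, put $r_{F_{i-1}}=\lambda\hat s_{i-1}$, which costs nothing. By (5), $v_W$ is $\lambda g_{F_{i-1}}(W)\hat s_{i-1}$ plus a finite random variable that does not depend on $\lambda$. Rescaling and rounding gives $\hat s_i=\hat s_{i-1}$ with probability tending to one as $\lambda\to\infty$.

Later steps do not affect earlier ones. Choosing the constants in order therefore makes both the signalling cost and $P(\hat s_t\ne s)$ arbitrarily small. Finally, let $D$ follow $\kappa_D$ with $x_{\hat s_t}$ in place of $v_X$. As there are finitely many $x_s$, this makes $\mathbb Er_D^2$ arbitrarily small. By Lemma 5, the VoI is zero.

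*Case 2: $D$ is uninformed.* Take a policy without the link that has finite excess cost $\Delta=J(\pi)-J^*$. We bound $\Delta$ away from zero.

Let $\mathbf K$ be the uninformed decisions in $A(D)\cup\{D\}$. Let $\mathbf O$ be their chance parents other than $X$. By (I1) and (I2), every member of $\mathbf K$ now observes only nodes in $\mathbf O\cup\mathbf K$. Let $\mathbf I$ be the informed decisions that are not free, and put

$$\tilde v=\hat T\varepsilon+\sum_{F\in\mathbf I}g_Fr_F .$$

Decisions outside $A(D)$ have no effect on $\mathbf O\cup\{X\}$. By Lemma 10, neither do the deviations of free informed decisions. So (5) gives

$$v_V=\tilde v_V+\sum_{F\in\mathbf K\setminus\{D\}}g_F(V)\,r_F\qquad\text{for }V\in\mathbf O\cup\{X\}.$$

Working in topological order, we can compute from $\tilde v_{\mathbf O}$ all of $v_{\mathbf O}$, all of $v_{\mathbf K}$, and $r_F$ for each $F\in\mathbf K\setminus\{D\}$. The coefficient of $v_X$ in $\kappa_D$ is $-\gamma/c_D$. So for some Borel function $\psi$,

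$$r_D=\frac{\gamma}{c_D}\bigl(\tilde v_X-\psi(\tilde v_{\mathbf O})\bigr),\qquad\text{and hence}\qquad\mathbb E\bigl(\tilde v_X-\psi(\tilde v_{\mathbf O})\bigr)^2\le\frac{c_D\Delta}{\gamma^2}. \tag{7}$$

Next we show that $\tilde v$ is nearly Gaussian on the chance nodes. Fix a topological order of $\mathcal G$. The chance rows of $\hat T$ form a unit lower triangular matrix $\hat T_0$. On chance nodes we may therefore write $\tilde v=\hat T_0(\varepsilon+\xi)$. Each $\xi_V$ is a fixed linear combination of the $r_F$ with $F\in\mathbf I$ preceding $V$, so it is a function of earlier noises.

The map $\varepsilon\mapsto\varepsilon+\xi$ is thus triangular and invertible. Given its earlier coordinates, coordinate $V$ has law $\mathcal N(\xi_V,\sigma_V^2)$. The chain rule for divergence and Lemma 5 give

$$\mathrm{KL}\bigl(\mathrm{law}(\varepsilon+\xi)\,\big\|\,\mathrm{law}(\varepsilon)\bigr)=\sum_V\frac{\mathbb E\xi_V^2}{2\sigma_V^2}\le C\Delta,$$

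where $C$ depends only on the ID.

Since $\hat T_0\varepsilon$ is nondegenerate, its $X$-entry has conditional variance $\tau^2>0$ given its $\mathbf O$-entries. For this Gaussian vector, the $X$-entry is within $\tau/2$ of any function of the $\mathbf O$-entries with probability at most $1/\sqrt{2\pi}<0.4$. Applying Markov's inequality to (7), and then Pinsker's inequality, we obtain

$$1-\frac{4c_D\Delta}{\gamma^2\tau^2}\le0.4+\sqrt{C\Delta/2}.$$

None of the constants depends on the policy. So $\Delta$ is bounded away from zero, and the VoI is positive. ∎

## Appendix C: Rank lemmas

*Proof of Lemma 7.* Let $\Omega$ be the weighted adjacency matrix of an acyclic graph. The entries of $(I-\Omega)^{-1}$ are path sums, and $\det(I-\Omega)=1$. By Jacobi's identity, for node sets $\mathbf R,\mathbf C$ of equal size,

$$\det\bigl((I-\Omega)^{-1}[\mathbf R,\mathbf C]\bigr)=\pm\det\bigl((I-\Omega)[\mathbf C^c,\mathbf R^c]\bigr). \tag{8}$$

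A nonzero term on the right is a bijection $\mathbf C^c\to\mathbf R^c$ that fixes each node or moves it along an edge. By acyclicity, these bijections correspond to systems of vertex-disjoint paths linking $\mathbf R$ to $\mathbf C$. It remains to express our matrices as path sums and to exclude cancellation.

(a) Apply (8) to $\mathcal G^\circ$ without its utility nodes. Scaling each row of $I-\Omega$ by a new indeterminate makes its nonzero entries algebraically independent. So no terms cancel.

(b) The entries of $\delta$ on $\mathbf{An}$ depend only on the parameters of the nodes in $\mathbf{An}$. Fix these parameters so that $\delta(V)\ne0$ on $\mathbf S\cap\mathbf{An}$, as holds almost always. Outside $\mathbf{An}$, we have $\delta(V)=\sum_Pa_{PV}\delta(P)$ at chance nodes and $\delta(V)=0$ at decisions.

Give the edge $*\to V$ the weight $\delta(V)$. Then $\delta$ is the vector of path sums from $*$ in $\mathcal G^\dagger$. For $E\in L\cup\{D\}$, the vector $b_E$ is likewise a path sum in $\mathcal G^\dagger$, because $E$ has no path to $\mathbf{An}$. Weight mirrored edges equally, and give $V\to\bar W$ the weight $Q_{VW}$. Then $\langle b_E,b_F\rangle$ is the path sum from $E$ to $\bar F$ in the mirror graph.

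Multiplying the weight of $*\to V$ by a nonzero factor has the same effect on $\Gamma$ as multiplying the coefficients leaving $V$, and row and column $V$ of $Q$, by that factor. So the generic rank does not depend on these nonzero weights, and we may treat them as indeterminates. The permitted entries $Q_{VW}=Q_{WV}$ may also be treated as indeterminates, since they are a surjective linear image of the $Q_U$.

Now define $\Sigma_{uw}=(I-\Omega)_{u\bar w}$ on the mirror graph, where $\bar{\bar w}=w$. The matrix $\Sigma$ is symmetric, and the right side of (8) is one of its minors, up to sign. For each unbarred node $V$, scale row and column $V$ by a new indeterminate $t_V$. Up to symmetry, the nonzero entries become $t_V$, $-t_Pa_{PV}$ and $-t_Vt_WQ_{VW}$. These are algebraically independent.

A term of a minor $\Sigma[\mathbf A,\mathbf B]$ is a bijection $\mathbf A\to\mathbf B$. It decomposes into cycles and paths, with the paths running from $\mathbf A\setminus\mathbf B$ to $\mathbf B\setminus\mathbf A$. Its monomial determines this decomposition except for the directions of the cycles. Reversing a cycle composes the bijection with the square of a permutation, which preserves the sign. So terms with equal monomials have equal signs, and nothing cancels.

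A nonzero polynomial vanishes only on a null set, so Fubini's theorem completes the proof. ∎

*Proof of Lemma 8.* Take a $d$-representation, whose total span we identify with $\mathbb R^{rd}$. Choose linear maps $f_j:\mathbb R^{rd}\to\mathbb R^d$ with kernel $\sum_{i\in H_j}W_i$. The restriction of $f_j$ to $W_i$ is zero if $i\in H_j$, and invertible otherwise. Applying each $f_j$ to a basis of each $W_i$ gives a pattern matrix that factors through $\mathbb R^{rd}$.

Conversely, take a pattern matrix of rank at most $rd$, and let $W_i$ be the span of block row $i$. Let $i_1,\dots,i_r$ be any basis of $M$, and let $H_{j_s}$ be the closure of this basis without $i_s$. The block rows $i_s$ and block columns $j_s$ form an invertible block diagonal matrix. So the row space is the direct sum of the $d$-dimensional spaces $W_{i_s}$.

If $i$ lies in the closure of $\{i_1,\dots,i_t\}$, then block row $i$ vanishes in block columns $j_{t+1},\dots,j_r$. Hence $W_i\subseteq W_{i_1}+\dots+W_{i_t}$. Any set $I$ of rank $t$ contains $t$ independent elements, which extend to a basis of $M$. So $\dim\sum_{i\in I}W_i=td$, as required. ∎
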